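# On the limit shape of the empirical λ-medial axis as λ tends to zero

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 62G20, 60D05

*Keywords:* Set estimation; Medial axis; Inner parallel body; r-convex hull; Devroye–Wise estimator

**Abstract.** The λ-medial axis of a set $C\subset\mathbb R^d$ can be estimated by that of a set estimator $C_n$ built from $n$ random points. To recover the whole medial axis one must in general let $\lambda=\lambda_n$ tend to zero. We determine how fast this can be done, and what is estimated when it is done too fast. We assume positive reach, a $\mathcal C^2$ condition on the boundary and a continuous positive density; smooth domains and convex polytopes are covered in every dimension $d\ge2$. For the $r$-convex hull, with $r$ below the reach, and $\lambda_n\sim c(\log n/n)^{1/(d+1)}$, the estimator converges almost surely to the union of the closed medial axis and an inner parallel body of variable depth. This depth is explicit in terms of $c$, the curvatures and the density. For uniform samples in a ball or a convex polytope it is constant. A similar limit holds for the Devroye–Wise estimator of a standard set. With the usual radius $K(\log n/n)^{1/d}$, $K$ large enough, it occurs at the larger scale $(\log n/n)^{1/(2d)}$. In both cases we obtain a necessary and sufficient condition for consistency, with the exact constant.

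## 1. Introduction

*The problem and an outline of the paper.*

The medial axis $\mathcal M(C)$ of a set $C$ consists of its points with more than one nearest boundary point. Small irregularities of the boundary create long spurious branches. The λ-medial axis $\mathcal M_\lambda(C)$ of Chazal and Lieutier [5] prunes them, by discarding the points whose nearest boundary points fit in a ball of radius less than λ.

Cuevas, Llop and Pateiro-López [6] proposed to estimate $\mathcal M_\lambda(C)$ by $\mathcal M_\lambda(C_n)$, where $C_n$ is the $r$-convex hull or the Devroye–Wise estimator of a sample drawn in $C$. They proved consistency in the plane for fixed λ, under regularity conditions. As a separate target they considered the inner parallel body $I_T(C)=\{x\in C:d(x,\partial C)\ge T\}$.

A fixed λ usually removes part of the true axis, so it is natural to prune less as the sample grows. *How fast may $\lambda_n$ decrease, and what does $\mathcal M_{\lambda_n}(C_n)$ estimate if it decreases faster?* The answer connects the two targets of [6]. For instance, let $C$ be a convex polygon of area $\mu(C)$, let $C_n$ be the $r$-convex hull of a uniform sample and take $\lambda_n=c(\log n/n)^{1/3}$. We will show that almost surely, in the Hausdorff metric,

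$$\mathcal M_{\lambda_n}(C_n)\longrightarrow\overline{\mathcal M(C)}\cup I_T(C),\qquad\text{where}\quad\Big(\frac{\mu(C)}{4\sqrt r}\Big)^{1/3}\frac{T}{\sqrt{T+r}}=c .$$

Thus the spurious branches that survive fill an inner parallel body. In general the depth $T$ varies along the boundary.

Section 2 studies which families of balls near $\partial C$ can miss the sample, and proves a sharp geometric inequality. Section 3 contains the limit theorem (Theorem 2) and its consequences for the two estimators.

*Earlier work.*

The effect of boundary noise on skeleton branches was modelled by Attali and Montanvert [2]. Deterministic stability theorems are due to Chazal and Lieutier [5] and to Lieutier and Wintraecken [10]. Under a μ-reach condition, Proposition 6.3 in [10] bounds the effect of a Hausdorff perturbation of size ε on a variant of the λ-medial axis by a multiple of $\epsilon^{1/2}/\lambda$. For smooth sets the $r$-convex hull has error $O((\log n/n)^{2/(d+1)})$, see [12], so this bound already points to the order of our threshold as a sufficient one. Such bounds do not give its necessity, its constant or the limit below it.

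On the statistical side, the closest work is that of Aaron [1]. For smooth sets whose medial axis satisfies a further regularity condition, she obtains the rate $(\log n/n)^{2/(d+1)}$ with a modified estimator and fixed λ. Our results concern the limit when $\lambda_n\to0$, and we do not give rates of convergence to it.

Some of our tools come from the theory of random convex hulls: large empty caps govern the Hausdorff error in [3], and the parabolic rescaling of the boundary is used in [4].

*Notation and assumptions.*

Let $d\ge2$, $m=d-1$ and $\ell_n=\log n/n$. Closed and open balls are denoted by $B(x,s)$ and $B^\circ(x,s)$, Lebesgue measure by μ, the volume of the unit ball of $\mathbb R^k$ by $\omega_k$, and the Hausdorff distance by $d_H$. We write $\operatorname{rad}W$ for the radius of the smallest ball containing $W$. If $\Gamma(x)$ is the set of points of $\partial C$ nearest to $x$, then

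$$\mathcal M_\lambda(C)=\{x\in C:\operatorname{rad}\Gamma(x)\ge\lambda\}.$$

Let $\Sigma=\overline{\mathcal M(C)}$ be the cut locus. Let $\partial^\circ C$ be the set of points near which $\partial C$ is a $\mathcal C^2$ hypersurface. The following conditions are assumed throughout.

**(A1)** $C$ is non-empty and compact, $C=\overline{\operatorname{int}C}$, and $\operatorname{reach}(C)>0$. The nearest boundary point of each $x\in C\setminus\Sigma$ belongs to $\partial^\circ C$.

**(A2)** $X_1,X_2,\dots$ are independent, with a law $P$ on $C$ whose density $f$ is continuous and positive on $C$. We put $\mathcal X_n=\{X_1,\dots,X_n\}$.

The two estimators are treated together by setting $\rho_n=K\ell_n^\gamma$, with $K>0$, and $\rho=\lim\rho_n$. We are always in one of the following cases.

**(H)** $\gamma=0$ and $r=K<\operatorname{reach}(C)$. Then $C_n$ is the $r$-convex hull of $\mathcal X_n$, the complement of the union of the open balls of radius $r$ that miss $\mathcal X_n$.

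**(DW)** $0<\gamma\le1/d$ and $C_n=\bigcup_{i\le n}B(X_i,\rho_n)$. Here $C$ is assumed standard: for some $\delta>0$, $P(B(x,s))\ge\delta\omega_ds^d$ for all $x\in C$ and all small $s$. If $\gamma=1/d$ we also require $\delta\omega_dK^d>2$.

In both cases $d_H(\mathcal X_n,C)\to0$ a.s. For standard sets, $\limsup\ell_n^{-1/d}d_H(\mathcal X_n,C)\le(2/(\delta\omega_d))^{1/d}$ a.s. [7]. Hence, in case (DW), the open balls $B^\circ(X_i,\rho_n)$ eventually cover $C$.

**Remark 1.** Condition (A1) and standardness hold for compact domains with $\mathcal C^2$ boundary and for convex polytopes with non-empty interior. For a polytope, the faces of dimension less than $d-1$ lie in Σ, and inscribed balls touch only the relative interiors of facets. Re-entrant corners are excluded.

At $p\in\partial^\circ C$, let $\nu=\nu(p)$ be the inner unit normal. Let $H$ be the second fundamental form, so that $\partial C$ has height $\frac12u^\top Hu+o(|u|^2)$ in the direction ν above the tangent vector $u$. Its eigenvalues are $\kappa_1,\dots,\kappa_m$. We put $\kappa=\max_i\kappa_i$ and $A=I+\rho H$. A point $x\in C\setminus\Sigma$ is always written $x=p+t\nu$, with $t=d(x,\partial C)$.

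By [8, Theorem 4.8(6)], a segment of points with the same unique projection on a closed set can be prolonged as long as its end is interior to the set of points with a unique projection. This gives the first two facts below.

**(G1)** If $x=p+t\nu\in C\setminus\Sigma$, then for $s$ slightly larger than $t$ the point $p+s\nu$ is in $C\setminus\Sigma$ and projects on $p$. In particular $t\kappa<1$.

**(G2)** If $p\in\partial^\circ C$ and $0\le s<\operatorname{reach}(C)$, then $p$ is the only point of $C$ nearest to $p-s\nu$, and $I+sH$ is positive definite.

**(G3)** Consequently $(q,s)\mapsto q+s\nu(q)$ is a local $\mathcal C^1$ diffeomorphism at $(p,t)$ and at $(p,-\rho)$. Near $x$ and near $p-\rho\nu$ the projection on $\partial C$ is thus unique and $\mathcal C^1$, and the signed distance σ to $\partial C$ (positive outside $C$) is $\mathcal C^2$. At $p-\rho\nu$ its gradient is $-\nu$, and its Hessian is $HA^{-1}$ on the tangent space and zero on ν.

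## 2. Empty balls near the boundary

Both estimators are determined by the set of centres of empty balls,

$$E_n=\{z:B^\circ(z,\rho_n)\cap\mathcal X_n=\emptyset\}.$$

Almost surely, $E_n\cap C=\emptyset$ for large $n$. The relevant exponents and scales are

$$\alpha=\frac{\gamma m}{2},\qquad\beta=\frac{m(1-\alpha)}{d+1},\qquad a_n=\ell_n^{(1-\alpha)/(d+1)},\qquad b_n=\ell_n^{\gamma/2}a_n .\tag{1}$$

They satisfy $b_n^ma_n^2=\ell_n$, $\rho_na_n^2=Kb_n^2$, $a_n^{-m}=\ell_n^{-\beta}$ and $(a_n/b_n)^m=\ell_n^{-\alpha}$. Moreover $a_n^2=o(\rho_n)$ if $\gamma<1/d$, while $\rho_n=Ka_n^2$ if $\gamma=1/d$. One may picture $\partial C$ as divided into about $n^\beta$ windows of width $a_n$, each holding about $n^\alpha$ caps of width $b_n$ and height $a_n^2$. Statements about arbitrary convergent sequences will also apply along subsequences.

### 2.1. The mass of a cap

Let $q\in\partial^\circ C$ and $Da_n^2\le\rho_n$. The ball with *foot* $q$ and *depth* $D$ is $B^\circ(z,\rho_n)$, where $z=q-(\rho_n-Da_n^2)\nu(q)$. We also speak of the foot and depth of $z$. The intersection of the ball with $C$ is its *cap*.

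For $p\in\partial^\circ C$ and $\gamma<1/d$ define

$$V_p(D)=\frac{f(p)\,\omega_mK^{m/2}}{(d+1)\sqrt{\det A}}\,(2D)^{(d+1)/2},\qquad D\ge0.\tag{2}$$

For $\gamma=1/d$ and $0\le D\le K$, let $V_p(D)$ be $f(p)$ times the volume of a spherical cap of height $D$ in a $d$-dimensional ball of radius $K$. Standardness at $p$ gives $f(p)\ge2\delta$, so $V_p(K)>2$.

In all cases $V_p$ is convex and strictly increasing. We define continuous functions $h_0<h_1$ on $\partial^\circ C$ by

$$V_p(h_0(p))=\alpha,\qquad V_p(h_1(p))=\alpha+\beta/2.\tag{3}$$

Finally, put $Q_n(q,M)=\{y:|y-q|\le Mb_n,\ |\langle y-q,\nu(q)\rangle|\le Ma_n^2\}$.

**Lemma 1.** *Let $q_n\to p\in\partial^\circ C$ and $D_n\to D>0$. For large $n$, the cap with foot $q_n$ and depth $D_n$ lies in $Q_n(q_n,M)$, with $M$ independent of $p$. Its probability is $(V_p(D)+o(1))\ell_n$.*

**Proof.** Fix $R\in(\rho,\operatorname{reach}(C))$ and put $s=\rho_n-D_na_n^2$. For $y$ in the cap let $\zeta=\langle y-q_n,\nu(q_n)\rangle$. By (G2), $|y-q_n|^2+2R\zeta\ge0$. Since $y$ is in the ball, $|y-q_n|^2+2s\zeta<\rho_n^2-s^2=O(b_n^2)$. Hence $(1-s/R)|y-q_n|^2=O(b_n^2)$ and $-O(b_n^2)\le\zeta\le D_na_n^2$. This proves the inclusion.

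Now write $y=q_n+b_nu+a_n^2\eta\,\nu(q_n)$ with $u$ tangent. The Jacobian is $\ell_n$. In the variables $(u,\eta)$ the set $C$ tends to $\{\eta\ge u^\top Hu/2\}$ if $\gamma=0$, and to $\{\eta\ge0\}$ otherwise. The ball tends to $\{\eta<D-|u|^2/(2K)\}$ if $\gamma<1/d$, and to $\{|u|^2+(\eta+K-D)^2<K^2\}$ otherwise. Dominated convergence gives the result. □

By compactness, the estimate is uniform on compact subsets of $\partial^\circ C$.

### 2.2. Which caps can be empty

**Lemma 2.** *With probability one the following hold.*

*(a) For every compact $S\subset\partial^\circ C$ and all integers $j,M\ge1$,*

$$\limsup_n\ \sup_{U,Q}\ P(U\cap Q)/\ell_n\le\beta+j\alpha .$$

*Here $U$ ranges over the unions of at most $M$ open balls that miss $\mathcal X_n$, and $Q$ over the sets $\bigcup_{i\le j}Q_n(q_i,M)$ with $q_i\in S$ and $|q_i-q_1|\le Ma_n$.*

*(b) If $z_n\in E_n$ and $z_n\to p-\rho\nu(p)$ with $p\in\partial^\circ C$, then the depths of the $z_n$ are bounded above.*

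**Proof.** (a) Move the $q_i$ to a maximal $b_n$-separated subset of $S$ and enlarge the boxes by a constant factor. This gives a deterministic family $\mathcal Q_n$ of sets of probability $O(\ell_n)$ such that every $Q$ allowed at any stage $n'\ge n$ lies in one of them. Its size is $O(b_n^{-m}(a_n/b_n)^{m(j-1)})=O(n^{\beta+j\alpha})$.

We use symmetrization with a large second sample, as in [9]. Fix $\epsilon>0$, $\theta=\beta+j\alpha+\epsilon$, an integer $T>1$ and $Q\in\mathcal Q_n$. Suppose that some $U$ misses $\mathcal X_n$ and has $P(U\cap Q)>\theta\ell_n$; balls with rational centres and radii suffice here. By Chebyshev's inequality, with conditional probability at least $1/2$ the set $U\cap Q$ contains at least $(T-1)\theta\log n$ of the next $Tn$ observations.

Let $N$ be the number of all $(T+1)n$ observations that fall in $Q$. Balls have VC dimension $d+1$, so unions of $M$ balls cut at most $(N+1)^{M(d+1)}$ subsets out of these points. The expectation of this number is bounded by a power of $\log n$. Under a random permutation of the observations, a given subset of size $k$ avoids the first $n$ places with probability at most $(T/(T+1))^k\le e^{-k/(T+1)}$. So the probability that some $Q\in\mathcal Q_n$ admits such a $U$ is at most

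$$n^{\beta+j\alpha-\theta(T-1)/(T+1)+o(1)},$$

which is $O(n^{-\epsilon/2})$ if $T$ is large.

This bound is summable along $n_k=\lceil e^{\sqrt k}\rceil$. For $n_k\le n<n_{k+1}$, a set missing $\mathcal X_n$ also misses $\mathcal X_{n_k}$, and $\ell_{n_k}/\ell_n\to1$. The Borel–Cantelli lemma gives (a), since countably many choices of $S,j,M,\epsilon$ suffice.

(b) If $\gamma=1/d$ the depths are at most $K$, because $z_n\notin C$. Let $\gamma<1/d$ and suppose that the depths tend to infinity along a subsequence. Fix $D>0$, and let $z_n'$ have the same foot as $z_n$ and depth $D$. By Lemma 1 the cap of $z_n'$ is within $O(a_n^2)=o(\rho_n)$ of the tangent hyperplane at the foot. Its points are therefore closer to $z_n$ than to $z_n'$, so it is empty. Part (a) gives $V_p(D)\le\beta+\alpha$, which is false for large $D$. □

The next lemma goes in the opposite direction.

**Lemma 3.** *(a) Let $\gamma>0$. With probability one, for every $p\in\partial^\circ C$, every sequence $p_n\to p$ in $\partial C$ and every rational $D\in(0,h_0(p))$, there are, for large $n$, points of $E_n$ with depth $D$ and foot $p_n+o(a_n)$.*

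*(b) Let $\gamma\ge0$, $p\in\partial^\circ C$, and let $u\ne0$ be tangent at $p$. With probability one there are $p_n\to p$ in $\partial C$ and points $z_n^\pm\in E_n$ with feet $p_n\pm a_nu+o(a_n)$ and depths tending to $h_1(p)$.*

**Proof.** Let $N$ be an independent Poisson variable with mean $n+n^{2/3}$. The probabilities of $\{N<n\}$ are summable, so it suffices to find caps missed by $\mathcal X_N$. For this Poisson sample, disjoint sets are empty independently, and a set of probability at most $(V+o(1))\ell_n$ is empty with probability at least $n^{-V-o(1)}$. By Lemma 1, caps of depth $D$ are disjoint if their feet are separated by a large multiple of $b_n$.

(a) Take a rational $D>0$ and a set $O$ from a countable base of relatively compact open subsets of $\partial^\circ C$, with $\bar V=\sup_{q\in O}V_q(D)<\alpha$. Choose an $(a_n/\log n)$-net of $O$ of polynomial size. Within $a_n/\log n$ of each net point there are feet of $n^{\alpha-o(1)}$ disjoint caps of depth $D$. The probability that none of these is empty is at most $\exp(-n^{\alpha-\bar V-o(1)})$. Sum over the net and over $n$.

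(b) Fix $D\in(h_0(p),h_1(p))$ and $0<\epsilon<|u|/6$. Choose a relatively compact neighbourhood $O$ of $p$ in $\partial^\circ C$, of diameter less than ε, on which $|\langle u,\nu\rangle|<\epsilon$ and for which $\alpha<\bar V<\alpha+\beta/2$. Take $n^{\beta-o(1)}$ points $p'\in O$, separated by a large multiple of $a_n$. For each $p'$ and each sign choose $n^{\alpha-o(1)}$ disjoint caps of depth $D$, with feet within $3\epsilon a_n$ of $p'\pm a_nu$. If $\gamma=0$, choose just one.

The probability that $p'$ has an empty cap of each sign is at least $n^{2(\alpha-\bar V)-o(1)}$. For $\gamma>0$ this holds because all these caps are disjoint. For $\gamma=0$ it holds because the union of the two caps has probability at most $(2\bar V+o(1))\ell_n$.

The events for different $p'$ are independent. All of them fail with probability at most $\exp(-n^{\beta+2\alpha-2\bar V-o(1)})$, which is summable. A diagonal argument with $\epsilon\downarrow0$ and $D\uparrow h_1(p)$ concludes the proof. □

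### 2.3. A geometric inequality

When $d\ge3$, the radius of a set of nearest points may be determined by more than two of them. We must show that such configurations never need less empty space than a symmetric pair.

Recall that if a compact set $W\subset\mathbb R^k$ has smallest enclosing ball $B(w_0,R)$, with $R>0$, then $w_0$ is a convex combination $\sum\pi_iw_i$ of at most $k+1$ distinct points of $W$ on the sphere. These points have the same smallest enclosing ball, and

$$\sum_i\pi_i|w_i|^2=R^2+|w_0|^2,\qquad\pi_i\le1/2.\tag{4}$$

The last bound follows by taking norms in $\pi_i(w_i-w_0)=-\sum_{j\ne i}\pi_j(w_j-w_0)$.

**Lemma 4.** *For every non-empty finite $W\subset\mathbb R^m$ and $0<k\le1$,*

$$\int_{\mathbb R^m}\max_{w\in W}\big(k^2|w|^2-|y-w|^2\big)_+dy\ \ge\ 2\int_{\mathbb R^m}\big(k^2(\operatorname{rad}W)^2-|y|^2\big)_+dy .$$

*Equality holds for $W=\{w,-w\}$.*

**Proof.** We may assume $\operatorname{rad}W=1$. Put $N=m+2$ and $T_w=\{(y,s):0<s<k^2|w|^2-|y-w|^2\}$. Then $\mu(T_w)=\tau|w|^N$, where $\tau=\int(k^2-|y|^2)_+dy$. We must prove $\mu(\bigcup_{w\in W}T_w)\ge2\tau$.

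The function $w\mapsto k^2|w|^2-|y-w|^2$ is concave. Hence $T_w\cap T_{w'}\subset T_{w''}$ for every $w''\in[w,w']$. For non-zero $w,w'$ forming an angle θ, take $w''=(|w'|w+|w|w')/(|w|+|w'|)$. Its norm is at most $(|w||w'|)^{1/2}\cos(\theta/2)$. Since $N\ge2$,

$$\mu(T_w\cap T_{w'})\le\tau\,(|w||w'|)^{N/2}\,\frac{1+\cos\theta}{2}.$$

With the points and weights of (4), let $F=\sum_{w_i\ne0}\pi_i|w_i|^{1-N/2}\mathbb 1_{T_{w_i}}$. By Jensen's inequality and the last bound,

$$\int F=\tau\sum\pi_i|w_i|^{1+N/2}\ge\tau(1+|w_0|^2),$$

$$\int F^2\le\frac\tau2\Big[\Big(\sum\pi_i|w_i|\Big)^2+|w_0|^2\Big]\le\frac\tau2(1+2|w_0|^2).$$

The Cauchy–Schwarz inequality gives $\mu(\bigcup T_w)\ge(\int F)^2/\int F^2\ge2\tau$. The equality case holds because $T_w\cap T_{-w}=\emptyset$. □

**Remark 2.** Lemma 4 is in the spirit of Linhart's theorem [11] that segments minimize the mean width for a given circumradius. Unlike the mean width, the functional here is not translation invariant, and the circumcentre need not be the origin.

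## 3. The limit of the pruned axis: Applications

### 3.1. The spread of the nearest centres

Let $G_n(x)$ be the radius of the smallest ball containing the points of $E_n$ nearest to $x$. For $x=p+t\nu\in C\setminus\Sigma$ define the continuous function

$$L(x)=\left(\frac{2\,(h_1(p)-h_0(p))\,(t+\rho)(1+\rho\kappa)}{1-t\kappa}\right)^{1/2}.$$

To compare $G_n$ with $L$ we need local coordinates. Let $x_n\to x$ and write $x_n=p_n+t_n\nu_n$ as in (G3), with $\nu_n=\nu(p_n)$. By (G2), the point $z_n^0=p_n-\rho_n\nu_n$ belongs to $E_n$. Identify the tangent spaces at the $p_n$ with $\mathbb R^m$ by convergent orthonormal frames. The *coordinates* $(v,h)$ of a point $z$ are defined as follows: $a_nv$ is the tangential part of $z-x_n$, and

$$|z-x_n|=t_n+\rho_n-ha_n^2 .$$

The points of $E_n$ nearest to $x_n$ are those with the largest $h$, and this value is non-negative.

When $t+\rho>0$, put

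$$g(v)=\frac{|v|^2}{2(t+\rho)}-\frac12v^\top HA^{-1}v=\frac{v^\top(I-tH)A^{-1}v}{2(t+\rho)}.$$

Let $e$ be a unit eigenvector of $H$ for κ. Then

$$g(v)\ge g(e)|v|^2,\qquad g(e)L(x)^2=h_1-h_0>0.\tag{5}$$

If $\gamma=0$ we also use the variable $w=(2rA)^{-1/2}v$. In it,

$$g(v)=\frac{r}{t+r}\,w^\top(I-tH)w,\qquad k^2|w|^2\le g(v)\le\bar k^2|w|^2,\tag{6}$$

where $k^2=r(1-t\kappa)/(t+r)$ and $\bar k^2=r(1-t\min_i\kappa_i)/(t+r)$. By (G1) and (G2), $0<k\le\bar k\le1$, and $\bar k<1$ if $t>0$.

**Lemma 5.** *With probability one the following hold whenever $x_n\to x\in C\setminus\Sigma$ and $t+\rho>0$.*

*(a) If $z_n\in E_n$ has coordinates $(v_n,h_n)$ with $h_n\ge0$, then these coordinates are bounded and $z_n=z_n^0+a_nv_n+O(a_n^2)$.*

*(b) A point with foot $p_n+a_nu+o(a_n)$ and depth tending to $D$ has coordinates tending to $(Au,\,D-g(Au))$.*

*(c) Suppose that finitely many sequences as in (a) have coordinates tending to $(v_i,h^{(i)})$, and put $D_i=h^{(i)}+g(v_i)$. If $\gamma=0$, then*

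$$J\int\max_i\big(D_i-|y-w_i|^2\big)_+dy\le\beta,\qquad J=\frac{f(p)(2r)^{m/2}}{\sqrt{\det A}}.\tag{7}$$

*If $\gamma>0$, the $v_i$ are distinct and the $D_i$ are positive, then*

$$\sum_i\big(V_p(D_i)-\alpha\big)\le\beta.\tag{8}$$

Note that $J\int(D-|y|^2)_+dy=V_p(D)$ when $\gamma=0$.

**Proof.** Consider first any points $z_n\to p-\rho\nu$, and write $z_n=z_n^0+a_nv_n+\zeta_n\nu_n$. From $(t_n+\rho_n-\zeta_n)^2+a_n^2|v_n|^2=(t_n+\rho_n-h_na_n^2)^2$ we get

$$\frac{\zeta_n}{a_n^2}=h_n+\frac{|v_n|^2}{2(t+\rho)}(1+o(1)).\tag{9}$$

Expanding σ at $z_n^0$ by (G3), the depth of $z_n$ is

$$\frac{\rho_n-\sigma(z_n)}{a_n^2}=h_n+g(v_n)+o(|h_n|+|v_n|^2).\tag{10}$$

(a) A limit point $z$ of $z_n$ satisfies $z\notin\operatorname{int}C$, $d(z,C)\ge\rho$ and $|z-x|\le t+\rho$. The segment $[x,z]$ meets $\partial C$ at a point $q$ with $|x-q|\ge t$ and $|q-z|\ge\rho$. Both are then equalities, so $q=p$ and $z=p-\rho\nu$. Now apply (10), (5), Lemma 2(b) and (9).

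(b) The normal at the foot is $\nu_n-a_nHu+o(a_n)$. Hence $v_n\to Au$, and (10) gives the limit of $h_n$.

(c) The depths tend to the $D_i$ by (10). By (G3) the feet are $p_n+a_nA^{-1}v_i+o(a_n)$. If $\gamma>0$ the caps are eventually disjoint, because $b_n=o(a_n)$. Then (8) follows from Lemmas 1 and 2(a).

If $\gamma=0$, use the variables $(u,\eta)$ of Lemma 1 centred at $p_n$. By (9), the $i$th cap tends to

$$\Big\{\tfrac12u^\top Hu\le\eta<h^{(i)}+\frac{|v_i|^2}{2(t+r)}-\frac{|u-v_i|^2}{2r}\Big\}.$$

The upper bound minus the lower one equals $D_i-|y-w_i|^2$, where $y=(A/2r)^{1/2}u$. So the probability of the union of the caps, divided by $\ell_n$, tends to the left side of (7). Apply Lemma 2(a) with $j=1$. □

**Theorem 1.** *Assume (A1), (A2) and either (H) or (DW). With probability one:*

*(a) if $x_n\in C_n$ and $x_n\to x\in C\setminus\Sigma$, then $\limsup G_n(x_n)/a_n\le L(x)$;*

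*(b) for every $x\in\operatorname{int}C\setminus\Sigma$ there are $y_n\to x$ with $\liminf G_n(y_n)/a_n\ge L(x)$.*

**Proof.** (a) Suppose first that $t+\rho=0$. Let $z_n\in E_n$ be nearest to $x_n$ and put $\zeta_n=\langle z_n-z_n^0,\nu_n\rangle$. From $|z_n-x_n|\le|z_n^0-x_n|=t_n+\rho_n\to0$ we get $z_n\to p$ and

$$|z_n-z_n^0|^2\le2(t_n+\rho_n)\zeta_n .$$

Therefore $\rho_n-\sigma(z_n)=\zeta_n(1+o(1))$, and Lemma 2(b) gives $\zeta_n=O(a_n^2)$. Thus $|z_n-z_n^0|=o(a_n)$ for every choice of $z_n$, and $G_n(x_n)=o(a_n)$.

Now let $t+\rho>0$. Choose $d+1$ nearest points, possibly repeated, whose smallest enclosing ball has radius $G_n(x_n)$. By Lemma 5(a), along a subsequence realizing the upper limit their coordinates tend to points $(v_i,h)$ with a common $h\ge0$, and $G_n(x_n)/a_n\to R=\operatorname{rad}\{v_i\}$. We may assume $R>0$. By (5), it suffices to show that $g(e)R^2\le h_1-h_0$.

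Let $\gamma=0$, so that $\alpha=h_0=0$. By (6), $D_i\ge k^2|w_i|^2$. Also $(\operatorname{rad}\{w_i\})^2\ge R^2/(2r(1+r\kappa))$, whence $k^2(\operatorname{rad}\{w_i\})^2\ge g(e)R^2$. Lemma 4 and (7) give $2V_p(g(e)R^2)\le\beta=2V_p(h_1)$, as required.

Let $\gamma>0$. Lemmas 3(a) and 5(b) show that $h\ge h_0$, so all the terms in (8) are non-negative. Keep only the distinct points $v_i$, with weights $\pi_i$, given by (4). By convexity,

$$\beta\ge2\sum_i\pi_i\big(V_p(D_i)-\alpha\big)\ge2\Big(V_p\Big(\sum_i\pi_iD_i\Big)-\alpha\Big).$$

Hence $h_1\ge\sum\pi_iD_i\ge h_0+g(e)R^2$.

(b) By continuity of $L$ and a diagonal argument, it is enough to take $x$ in a countable dense subset of $\operatorname{int}C\setminus\Sigma$ and to obtain the lower bound $R$ for every rational $R<L(x)$ close to $L(x)$. Put $h^*=h_1-g(e)R^2>h_0$.

Apply Lemma 3(b) with $u=RA^{-1}e$ and set $x_n=p_n+t\nu_n$. By Lemma 5(b), the points $z_n^\pm\in E_n$ have coordinates tending to $(\pm Re,h^*)$. These two caps exhaust the bound of Lemma 2, and this rules out every competitor:

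(∗) *If points of $E_n$ have coordinates tending to $(v,h)$ along a subsequence, with $h\ge h^*$, then $v=\pm Re$ and $h=h^*$.*

To prove (∗) for $\gamma>0$, note that $z_n^+$ and $z_n^-$ each contribute $\beta/2$ to (8). If $v\ne\pm Re$, the new point would add a positive third term, since $h+g(v)>h_0$. If $v=\pm Re$ and $h>h^*$, it would contribute more than $\beta/2$, and (8) would fail for this point together with $z_n^\mp$.

For $\gamma=0$, let $\pm w^*$ correspond to $\pm Re$. The two functions in (7) are supported on the balls $B(\pm w^*,\sqrt{h_1})$. For $R=L(x)$ we would have $h_1=k^2|w^*|^2<|w^*|^2$, so these balls are disjoint when $R$ is close to $L(x)$. The two functions then give equality in (7). Hence the open ball $B^\circ(w,\sqrt{h+g(v)})$ must lie in their union, and so in one of them, say the first. This means

$$|w-w^*|+\sqrt{h+g(v)}\le\sqrt{h^*+g(Re)} .$$

By (6), $\sqrt{h^*+g(v)}$ is a $\bar k$-Lipschitz function of $w$. Since $h\ge h^*$, we get $|w-w^*|\le\bar k|w-w^*|$. As $\bar k<1$, it follows that $w=w^*$ and then $h=h^*$. This proves (∗).

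By (∗) and Lemma 5(a),

$$|z_n^\pm-x_n|^2=d(x_n,E_n)^2+o(a_n^2).\tag{11}$$

Let $E_n^\pm$ be the closed set of points of $E_n$ with $\pm\langle v,e\rangle\ge0$. Put $y_n(\xi)=x_n+\xi a_ne$, with $e$ viewed as a tangent vector at $p_n$. For every $z$,

$$|z-y_n(\xi)|^2=|z-x_n|^2+a_n^2\big(\xi^2-2\xi\langle v,e\rangle\big).\tag{12}$$

Fix $\xi>0$. By (11) and (12), for large $n$ the point $y_n(\xi)$ is closer to $z_n^+$ than to $E_n^-$, and $y_n(-\xi)$ is closer to $z_n^-$ than to $E_n^+$. By continuity there are $\xi_n\to0$ such that $y_n=y_n(\xi_n)$ is equidistant from $E_n^+$ and $E_n^-$. So $y_n$ has nearest points $\tilde z_n^+\in E_n^+$ and $\tilde z_n^-\in E_n^-$ in $E_n$.

Lemma 5(a), applied to $y_n$, and (G3) show that $\tilde z_n^\pm=z_n^0+O(a_n)$. Thus their coordinates $v$ relative to $x_n$ are bounded. Since $|\tilde z_n^\pm-y_n|\le|z_n^+-y_n|$, (12) shows that their coordinates $h$ are at least $h^*-o(1)$. By Lemma 5(a) and (∗), their coordinates tend to $(\pm Re,h^*)$. Therefore $G_n(y_n)\ge\frac12|\tilde z_n^+-\tilde z_n^-|\ge(R-o(1))a_n$. □

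### 3.2. Convergence of the λ-medial axis

For $x=p+t\nu\in C\setminus\Sigma$ put

$$\Psi(x)=\frac{t}{t+r}\,L(x)\ \text{ in case (H)},\qquad\Psi(x)=L(x)\ \text{ in case (DW)}.$$

This function is continuous and vanishes for $t=0$. Along a normal, $\Psi^{-2}$ is proportional to $(1+\rho/t)(1/t-\kappa)$, so Ψ is strictly increasing in $t$. Hence

$$S_c=\Sigma\cup\{x\in C\setminus\Sigma:\Psi(x)\ge c\}$$

is a compact set, made of the cut locus and of the points beyond a certain depth on each normal. Note that $S_0=C$ and $S_\infty=\Sigma$.

**Theorem 2.** *Assume (A1), (A2) and either (H) or (DW), and let $a_n$ be given by (1). With probability one, for every positive sequence $\lambda_n\to0$ such that $\lambda_n/a_n\to c\in[0,\infty]$,*

$$d_H\big(\mathcal M_{\lambda_n}(C_n),S_c\big)\to0 .$$

The exceptional event does not depend on the sequence, so $\lambda_n$ may be chosen from the data.

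**Proof.** Let $d_n(y)=d(y,\partial C_n)$, and let $\Gamma_n(y)$ be the set of points of $\partial C_n$ nearest to $y$. We first relate $\Gamma_n$ to $G_n$.

In case (H), $C_n=\{y:d(y,E_n)\ge r\}$. For $y\in C_n$, the triangle inequality shows that $d_n(y)=d(y,E_n)-r$, and that $\Gamma_n(y)$ is obtained by moving the nearest points of $E_n$ a distance $r$ towards $y$. Thus

$$\operatorname{rad}\Gamma_n(y)=\frac{d_n(y)}{d_n(y)+r}\,G_n(y).\tag{13}$$

Since $r<\operatorname{reach}(C)$, we have $C_n\subset C$. For $y\in C$ and large $n$ we also have $d(y,E_n)\ge d(y,\partial C)+r-d_H(\mathcal X_n,C)$.

In case (DW), $E_n$ is a.s. the closure of the complement of $C_n$. Indeed, any other point of $E_n$ would be a local maximum of $d(\cdot,\mathcal X_n)$ with value $\rho_n$. It would lie in the convex hull of its nearest sample points, so that $\rho_n=\operatorname{rad}W$ for some $W\subset\mathcal X_n$. This has probability zero: rad is homogeneous of degree one, so its positive level sets are Lebesgue null. Hence

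$$\operatorname{rad}\Gamma_n(y)=G_n(y),\qquad y\in C_n.\tag{14}$$

Moreover, $C\subset C_n\subset\{y:d(y,C)\le\rho_n\}$ for large $n$.

In both cases these bounds show that every compact subset of $\operatorname{int}C$ is eventually contained in $C_n$, and that $d_n(y_n)\to d(y,\partial C)$ whenever $y_n\in C_n$ and $y_n\to y$.

The sets $\mathcal M_{\lambda_n}(C_n)$ are uniformly bounded. So we must show that all their limit points belong to $S_c$, and that every neighbourhood of a point of $S_c$ eventually meets them.

A limit point $x$ lies in $C$. If $x\notin\Sigma$, then Theorem 1(a), with (13) or (14), gives $c\le\Psi(x)$. Hence $x\in S_c$.

Conversely, if $x\in C\setminus\Sigma$ and $\Psi(x)>c$, the points $y_n$ of Theorem 1(b) eventually belong to $\mathcal M_{\lambda_n}(C_n)$. By (G1) and the monotonicity of Ψ, every point with $\Psi(x)=c$ is a limit of such points $x$.

It remains to consider $x\in\mathcal M(C)$. Here the conclusion is a form of the semicontinuity in [5], and we include a direct argument. Suppose that $B(x,\epsilon)$, with $0<\epsilon<d(x,\partial C)$, misses $\mathcal M_{\lambda_n}(C_n)$ for infinitely many $n$. For $y$ in this ball and $q\in\Gamma_n(y)$, the one-sided derivative of $d_n$ at $y$ in the unit direction of $y-q$ is

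$$\min_{q'\in\Gamma_n(y)}\frac{\langle y-q,y-q'\rangle}{d_n(y)^2}\ge1-\frac{2\lambda_n^2}{d_n(y)^2}.$$

Given $\theta\in(0,1)$, this exceeds θ throughout the ball for large $n$. So $d_n(y)-\theta|y-x|$ attains its maximum over the ball on the boundary sphere. Letting $n\to\infty$ and then $\theta\to1$, we find $y$ with $|y-x|=\epsilon$ and $d(y,\partial C)=d(x,\partial C)+\epsilon$. Every $q\in\Gamma(x)$ then satisfies $|y-q|=|y-x|+|x-q|$, which determines $q$ uniquely. This contradicts $x\in\mathcal M(C)$. □

### 3.3. Consequences for the two estimators

**Corollary 1.** *Under the assumptions of Theorem 2, put $c^*=\sup_{C\setminus\Sigma}\Psi$. With probability one, a positive sequence $\lambda_n\to0$ satisfies $d_H(\mathcal M_{\lambda_n}(C_n),\Sigma)\to0$ if and only if $\liminf\lambda_n/a_n\ge c^*$.*

**Proof.** By (G1) and the monotonicity of Ψ the supremum is not attained. So $S_c=\Sigma$ exactly when $c\ge c^*$. Apply Theorem 2 along the subsequences on which $\lambda_n/a_n$ has a limit. □

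*The r-convex hull*

**Corollary 2.** *Under (A1), (A2) and (H), Theorem 2 holds with $a_n=(\log n/n)^{1/(d+1)}$ and*

$$\Psi(p+t\nu)=\left(\frac{(d-1)\prod_i(\kappa_i+1/r)^{1/2}}{2\,\omega_{d-1}f(p)}\right)^{1/(d+1)}t\,\sqrt{\frac{1+r\kappa}{(t+r)(1-t\kappa)}}\ .$$

**Proof.** Here $\alpha=h_0=0$ and $\beta=(d-1)/(d+1)$. Solve (3) using (2). □

*The union of balls*

**Corollary 3.** *Under (A1), (A2) and (DW) with radius $K(\log n/n)^{1/d}$, Theorem 2 holds with $a_n=(\log n/n)^{1/(2d)}$ and*

$$\Psi(p+t\nu)=\sqrt{\frac{2(h_1-h_0)\,t}{1-t\kappa}} .$$

*Here $h_0$ and $h_1$ are the heights of the caps of a ball of radius $K$ whose volumes are $(d-1)/(2d\,f(p))$ and $3(d-1)/(4d\,f(p))$.*

**Proof.** For $\gamma=1/d$, (1) gives $\alpha=\beta=(d-1)/(2d)$. □

**Remark 3.** The two estimators can behave in opposite ways. Take $\lambda_n=n^{-s}$ with $1/(2d)<s<1/(d+1)$. The pruned axis of Corollary 2 converges to Σ, whereas that of Corollary 3 converges to the whole of $C$. By (1), every choice $0<\gamma\le1/d$ has a critical scale of larger order than that of the $r$-convex hull.

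In the experiments of [6] the Devroye–Wise axis looked the smoother one. Those experiments use a single sample size and comparable radii for the two methods. Our results show that, with the radii considered here, the Devroye–Wise estimator is the one that asymptotically needs more pruning.

### 3.4. Examples

*Convex polytopes.* Let the sample be uniform. All the curvatures vanish, so Ψ depends only on $t$, and for $0<c<\infty$ we have $S_c=\Sigma\cup I_T(C)$. In Corollaries 2 and 3, respectively, $T$ is given by

$$\left(\frac{(d-1)\,\mu(C)}{2\,\omega_{d-1}\,r^{(d-1)/2}}\right)^{1/(d+1)}\frac{T}{\sqrt{T+r}}=c\qquad\text{and}\qquad T=\frac{c^2}{2(h_1-h_0)} .$$

For $d=2$ the first formula is the one in the Introduction. The constant $c^*$ is finite: it is the value of $c$ for which $T$ equals the inradius.

*Balls.* For a uniform sample in a ball, Ψ again depends only on $t$, and it tends to infinity at the centre. For each $0<c<\infty$ the limit is exactly an inner parallel body, a concentric ball of positive radius, although the medial axis is a single point.

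*Smooth convex bodies.* Let $C$ be convex with $\mathcal C^2$ boundary, and let $p$ maximize κ. By Blaschke's rolling theorem, the ball of radius $1/\kappa(p)$ tangent at $p$ lies in $C$. For $t<1/\kappa(p)$ the point $p+t\nu$ then has a unique projection and $I-tH$ is invertible, so this point is not in Σ. Since $\Psi(p+t\nu)\to\infty$ as $t\uparrow1/\kappa(p)$, we get $c^*=\infty$. For every such body, a positive sequence $\lambda_n\to0$ gives a consistent estimator of the medial axis if and only if $\lambda_n/a_n\to\infty$.
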